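# How little randomness randomised exploration needs (in linear bandits)

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth, strongly convex action sets, randomised exploration is known to work without inflated perturbations. We ask how far the perturbations can be *deflated*. When they are multiplied by $\tau\le 1$, existing analyses give regret $\widetilde O(\sqrt n/\tau)$. We prove a bound of $\widetilde O(\sqrt{n/\tau})$: the reward noise amplifies small perturbations through the least-squares update. On the Euclidean ball, with scale $t^{-a}$ in round $t$, we determine the regret exponent exactly. It is $\min\{1,(1+a)/2\}$ for Thompson sampling and $\min\{1,1/2+a\}$ for LinUCB. Hence square-summable random perturbations suffice for sublinear regret, at scales where optimism has linear regret almost surely.

## 1 Introduction

Linear Thompson sampling perturbs the least-squares estimate and acts greedily on the result. Abeille, Janz and Pike-Burke (2025) showed that, on smooth and strongly convex action sets, the perturbation need not be large enough to make the sample optimistic. Curvature converts variance in the sample into variance in the action, and this makes the design matrix grow.

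Without optimism, nothing singles out the usual size of the perturbation. How small can it be?

The explanation above suggests an answer. A perturbation of scale $\tau_t$ contributes variance proportional to $\tau_t^2$. One therefore expects that learning requires $\sum_t\tau_t^2=\infty$, and that a constant scale $\tau$ costs $\sqrt n/\tau$ in regret. We show that this accounting gives the right exponents for optimism and the wrong ones for randomisation.

- On every sufficiently smooth, strongly convex action set, in every dimension, randomised exploration at scale $\tau$ has regret $\widetilde O(\sqrt{n/\tau})$ (Theorem 1). Its regret is thus sublinear for $\tau_t=t^{-a}$ whenever $a<1$.
- On the ball, the resulting exponent is exact for every $a$, and the regret is linear when $a>1$. For LinUCB the corresponding threshold is $a=1/2$ (Theorem 2).

At small scales, the perturbations supply very little of the information. Their role is to displace the estimate from positions where greedy play would leave it at rest. The reward noise then multiplies this displacement, occasionally by a large factor, and these excursions do the exploring.

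## 2 Related work

The classical frequentist analyses of linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017) require an inflated posterior, and on general action sets inflation cannot be dropped (Hamidi and Bayati, 2020). Abeille et al. (2025) remove it under curvature. After rescaling the rewards, their theorem applies at any constant scale $\tau\le1$ and gives $\widetilde O(\sqrt n/\tau)$. Ben Yahmed et al. (2026) obtain the same dependence for LinUCB with an arbitrary constant width. Güçlü et al. (2026) treat variants of both algorithms on the sphere. These three works are the closest to ours. Each bounds the information gained in one round, whatever the current estimate is. Our improvement comes from following the motion of the estimate over many rounds.

The failure of greedy least squares, known as incomplete learning, goes back to Lai and Robbins (1982). The standard remedies force a divergent amount of dispersion in the actions (den Boer and Zwart, 2014; Keskin and Zeevi, 2014) or inject noise of divergent total variance (Faradonbeh et al., 2020). We know of no earlier result showing that square-summable perturbations cure incomplete learning, or identifying the critical rate of decay.

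The underlying probabilistic effect is classical: a recursion with both multiplicative and additive noise has polynomial tails (Kesten, 1973). Our upper bound uses a smoothed, discrete form of Tanaka's formula. Our lower bound uses fractional powers as Lyapunov functions, as in the theory of stabilisation by noise (Khasminskii, 2012).

## 3 Problem setting, notation and basic definitions

Let $d\ge2$, let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mathcal X\subset\mathbb B$ be closed. In round $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$, where $\|\theta_\star\|\le R$. Write $J(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$, and let $x_\star$ attain $J(\theta_\star)$. The regret is
$$R_n=\sum_{t=1}^n r_t,\qquad r_t=\langle x_\star-X_t,\theta_\star\rangle .$$

**Least squares.** Fix $\lambda\ge1$ and define
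$$V_t=\lambda I+\sum_{s\le t}X_sX_s^\top,\qquad W_t=V_t^{-1},\qquad \hat\theta_t=W_t\sum_{s\le t}Y_sX_s .$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_W^2=x^\top Wx$. Set
$$\mu_t=\|W_t\|=1/\lambda_{\min}(V_t),\qquad q_t=\|X_t\|_{W_{t-1}}^2\le1 .$$
With the residual $\hat\varepsilon_t=Y_t-\langle X_t,\hat\theta_{t-1}\rangle$, the estimate moves by
$$h_t:=\hat\theta_t-\hat\theta_{t-1}=\hat\varepsilon_tW_tX_t=\frac{\hat\varepsilon_t}{1+q_t}W_{t-1}X_t. \tag{1}$$

**Probabilistic formalism.** The $\sigma$-algebra $\mathcal F_t$ is generated by the observations and the learner's random draws up to round $t$. We write $\mathcal G_t$ for $\mathcal F_{t-1}$ enlarged by the draw made in round $t$, so that $X_t$ is $\mathcal G_t$-measurable.

**Bregman divergence.** For differentiable convex $f$, we put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

## 4 Regret bounds at small exploration scales

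### 4.1 Algorithms

Fix deterministic scales $\tau_t\in(0,1]$. Both algorithms form $\theta_t=\hat\theta_{t-1}+\xi_t$ and play $X_t\in\arg\max_{x\in\mathcal X}\langle x,\theta_t\rangle$.

- The **randomised** algorithm takes $\xi_t=\tau_tW_{t-1}^{1/2}\eta_t$, with $\eta_t\sim\mathcal N(0,I)$ drawn afresh. This is linear Thompson sampling with assumed noise level $\tau_t$.
- The **optimistic** algorithm takes $\xi_t$ to maximise $J(\hat\theta_{t-1}+\xi)$ over $\|\xi\|_{V_{t-1}}\le\tau_t$, breaking ties measurably. This is LinUCB with width $\tau_t$.

### 4.2 Noise and action set assumptions

**Assumption 1.** Given $\mathcal G_t$, the noise $\varepsilon_t$ is centred and $S$-subgaussian, with variance at least $\sigma^2>0$.

**Assumption 2.** The set $\mathcal X$ is a neighbourhood of the origin. Away from the origin, $\Psi=J^2/2$ is $C^4$ and its Hessian $H$ is positive definite.

This is the geometric condition of Abeille et al. (2025), with additional differentiability. It covers every convex body in $\mathbb B$ that has the origin in its interior and a smooth boundary of positive curvature.

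Fix $\kappa\ge1$ such that, on the unit sphere, $\kappa^{-1}I\preceq H\preceq\kappa I$ and the first two derivatives of $H$ have norm at most $\kappa$. Then $\nabla\Psi=J\nabla J$, extended by $\nabla\Psi(0)=0$, is $\kappa$-Lipschitz and $\kappa^{-1}$-strongly monotone. Moreover, $\kappa^{-1/2}\|\theta\|\le J(\theta)\le\|\theta\|$. For both algorithms, $\theta_t\ne0$ and $X_t=\nabla J(\theta_t)$ almost surely.

### 4.3 Main results and discussion

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $n\ge1$, $\delta\in(0,1)$ and $\tau>0$, and suppose that $\tau\le\tau_t\le1$ for all $t\le n$. For every $\theta_\star\in R\mathbb B$, with probability at least $1-\delta$, the randomised algorithm satisfies*
$$R_n\le L\sqrt{n/\tau}\qquad\text{and}\qquad\lambda_{\min}(V_n)\ge\sqrt{n\tau}/L,$$
*where $L$ is a universal polynomial in $d,\kappa,\lambda,R,S,1/\sigma$ and $\log(en/\delta)$.*

**Theorem 2.** *Let $\mathcal X=\mathbb B$, let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $\tau_t=t^{-a}$ with $a>0$. Put $a'=a$ for the randomised algorithm and $a'=2a$ for the optimistic one. For Lebesgue-almost every $\theta_\star\in\mathbb R^d$, almost surely,*
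$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=\min\Big\{1,\frac{1+a'}2\Big\}.$$
*If $a'>1$, then moreover $\liminf_nR_n/n>0$.*

In particular, the power of $\tau$ in Theorem 1 cannot be improved.

**On randomisation versus optimism.** At the level of exponents, randomisation at scale $\tau$ achieves what optimism achieves at scale $\sqrt\tau$. For example, take $\tau_t=t^{-0.6}$ on the ball. Thompson sampling then has regret at most $n^{0.8+o(1)}$, while LinUCB has linear regret.

**On where the information comes from.** Take $\tau_t=t^{-a}$ with $1/3<a<1$, and $\theta_\star\neq0$. Theorem 1 and the Borel–Cantelli lemma give $\hat\theta_t\to\theta_\star$ and $\|\xi_t\|^2\le t^{-2a-(1-a)/2+o(1)}$, which is summable. The squared distances between $X_t$ and the greedy action $\nabla J(\hat\theta_{t-1})$ therefore have a finite sum over all time. Nevertheless, $\lambda_{\min}(V_n)$ grows polynomially.

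**A heuristic for the rate.** This paragraph is not used in the proofs. On the ball with $\|\theta_\star\|=1$, let $z$ be the component of the estimate along the least explored direction. Let $\mu$ be the corresponding eigenvalue of $W$, and put $w=\tau\sqrt\mu$. By (1), approximately,
$$z\leftarrow z+\mu(z+w\eta)\varepsilon .$$
A martingale with variance rate proportional to $z^2+w^2$ has occupation density proportional to $1/(z^2+w^2)$. Truncated at the size $\sqrt\mu$ of the estimation error, this Cauchy law has second moment of order $w\sqrt\mu=\tau\mu$. The perturbation alone supplies only $w^2=\tau^2\mu$. A small optimistic perturbation, by contrast, is proportional to $z$, so it cannot move the estimate away from $z=0$.

**Limitations.** We do not optimise the polynomial $L$. At $\tau=1$, the bound of Abeille et al. (2025) has the better dependence on $d$, and it needs no lower bound on the noise variance. Theorem 2 compares the two algorithms at equal small scales, and does not separate their optimally tuned versions.

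## 5 Proof of the upper bound

If $\tau<1/n$, Theorem 1 follows from $R_n\le2Rn$ and $\lambda\ge1$. We therefore assume $\tau\ge1/n$.

In this section and in Appendices B and C, $\lesssim$ hides a polynomial of the kind allowed for $L$. It hides no dependence on $\tau$, on $\|\theta_\star\|$, or on the level $\mu$ introduced below. We use $\lesssim1$ high-probability events, so a union bound only changes the polynomial. The standard results (A1)–(A4) are stated in Appendix A.

### 5.1 Regret decomposition into phases

By (A1) and Gaussian concentration, there is a high-probability event $\mathcal E$ on which
$$\|\hat\theta_t-\theta_\star\|_{V_t}\lesssim1\quad\text{and}\quad\|\xi_t\|_{V_{t-1}}\lesssim\tau_t\qquad\text{for all }t\le n.$$
For $\mu\in\{1,\frac12,\frac14,\dots\}$, define
$$\mathcal T_\mu=\{t\le n:\mu/2<\mu_{t-1}\le\mu\},\qquad\rho=\|\theta_\star\|+\sqrt\mu .$$
Each phase $\mathcal T_\mu$ is an interval, and $\{t\in\mathcal T_\mu\}\in\mathcal F_{t-1}$. Only the $\lesssim1$ levels with $\mu\ge1/(\lambda+n)$ can occur. On $\mathcal E$, for $t\in\mathcal T_\mu$,
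$$\|\theta-\theta_\star\|\lesssim\sqrt\mu\quad\text{and}\quad\|\theta\|\lesssim\rho\lesssim1\qquad\text{for }\theta\in\{\hat\theta_{t-1},\hat\theta_t,\theta_t\}. \tag{2}$$

We have $\|x_\star-X_t\|\le2$, and also
$$J(\theta_\star)(x_\star-X_t)=\nabla\Psi(\theta_\star)-\nabla\Psi(\theta_t)+(J(\theta_t)-J(\theta_\star))X_t .$$
Together with (2), these give $\rho\|x_\star-X_t\|\lesssim\sqrt\mu$. Since $X_t$ is optimal for $\theta_t$,
$$r_t\le\langle x_\star-X_t,\theta_\star-\theta_t\rangle\lesssim\mu/\rho. \tag{3}$$

It remains to bound the length of a phase.

**Claim 3.** *For each level $\mu$, with high probability, $|\mathcal T_\mu|\lesssim\rho^2/(\tau\mu^2)$.*

The claim implies Theorem 1. By (3), the regret in a phase is
$$\lesssim|\mathcal T_\mu|\frac\mu\rho\le\sqrt{n|\mathcal T_\mu|}\,\frac\mu\rho\lesssim\sqrt{n/\tau}.$$
Every nonempty phase has $\mu\ge\mu_n$, so also $n=\sum_\mu|\mathcal T_\mu|\lesssim1/(\tau\mu_n^2)$.

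### 5.2 Isolating the least explored directions

Fix a level $\mu$ and set
$$w=\tau\sqrt\mu,\qquad k=\lceil\log_2(2/w)\rceil\lesssim1,\qquad\nu=\frac{\mu}{2\kappa k}.$$
Eigenvectors need not vary smoothly, so we replace the coordinate $z$ of the heuristic by a filtered vector. For $\theta\ne0$ and $V\succ0$, define
$$P(\theta,V)=H(\theta)\big(H(\theta)+\nu V\big)^{-1},\qquad Z(\theta,V)=P(\theta,V)^k\,\nabla\Psi(\theta),$$
and put $Z(0,V)=0$. The factor $P^k$ suppresses the well-explored directions. The map $Z$ is positively homogeneous of degree one in $\theta$.

**Lemma 4 (Filter).** *Let $V\succ0$ and $W=V^{-1}$. Let $u$ be a unit vector, and let $\Gamma$ be the Jacobian of $Z(\cdot,V)$ at $u$. For all $\theta,h,x\in\mathbb R^d$:*

1. *$\|\Gamma\|\lesssim1$ and $\|Z(\theta,V)-\Gamma\theta\|\le C_0(\|\theta\|-\langle u,\theta\rangle)$, where $C_0\lesssim1$ does not depend on $u$ or $V$;*
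2. *$\|\Gamma h-P(u,V)^kH(u)h\|\lesssim\mu^{-1/2}\|\nabla\Psi(u)\|_W\|h\|$;*
3. *$\|Z(\theta,V)\|\lesssim\mu^{-1/2}\|\nabla\Psi(\theta)\|_W$;*
4. *$\|Z(\theta,V+xx^\top)-Z(\theta,V)\|\lesssim\mu^{-1/2}\|x\|_W^2\|\nabla\Psi(\theta)\|_W$.*

The proof is in Appendix B.

### 5.3 Establishing that the estimate moves

Let $u_t=\hat\theta_{t-1}/\|\hat\theta_{t-1}\|$, or a fixed unit vector if $\hat\theta_{t-1}=0$. Let $\Gamma_t$ be the Jacobian of $Z(\cdot,V_{t-1})$ at $u_t$. By homogeneity,
$$z_t:=Z(\hat\theta_{t-1},V_{t-1})=\Gamma_t\hat\theta_{t-1}.$$
The next lemma captures both the additive and the multiplicative noise.

**Lemma 5 (Volatility).** *There are $c_0\gtrsim1$ and events $\mathcal A_t\in\mathcal F_t$ such that the following hold whenever $t\in\mathcal T_\mu$. First, $\mathbb P(\mathcal A_t\mid\mathcal F_{t-1})\gtrsim1$. Second, on $\mathcal A_t\cap\mathcal E$, if $q_t\le c_0\mu w/\rho$, then*
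$$\|\Gamma_th_t\|\gtrsim\frac\mu\rho\,(w+\|z_t\|).$$

The proof is in Appendix C.

### 5.4 Putting everything together

*Proof of Claim 3.* Define
$$f(z)=\|z\|-w\log(1+\|z\|/w),\qquad D_t=D_f(z_t+\Gamma_th_t,z_t).$$
The function $f$ is $1$-Lipschitz and satisfies $0\le f(z)\le\|z\|$. Its Hessian has eigenvalues $w/(w+\|z\|)^2$ and $1/(w+\|z\|)$, so
$$D_t\ge\frac w2\left(\frac{\|\Gamma_th_t\|}{w+\|z_t\|+\|\Gamma_th_t\|}\right)^2. \tag{4}$$
We bound $\sum_tD_t$ from above and from below.

**An initial segment.** Let $t_0$ be the first round of $\mathcal T_\mu$ with $q_{t_0}\le\mu^2/\rho^2$. Let $\mathcal T'=(t_0,t_1]$ be the rest of the phase, taken to be empty if there is no such round. Then $\{t\in\mathcal T'\}\in\mathcal F_{t-1}$, and (A2) gives $|\mathcal T_\mu\setminus\mathcal T'|\lesssim\rho^2/\mu^2$. On $\mathcal E$, for $t\in\mathcal T'$,
$$\|\nabla\Psi(\hat\theta_t)\|_{W_{t-1}}\le J(\theta_{t_0})\sqrt{q_{t_0}}+\kappa\sqrt\mu\,\|\hat\theta_t-\theta_{t_0}\|\lesssim\mu. \tag{5}$$

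**The upper bound.** Let $F(\theta,V)=f(Z(\theta,V))+C_0\|\theta\|$. By Lemma 4(1),
$$F(\hat\theta_t,V_{t-1})\ge f(z_t+\Gamma_th_t)+C_0\langle u_t,\hat\theta_t\rangle .$$
Put $g_t=\Gamma_t^\top\nabla f(z_t)+C_0u_t$. This vector is $\mathcal F_{t-1}$-measurable, it satisfies $\|g_t\|\lesssim1$, and
$$D_t\le F(\hat\theta_t,V_{t-1})-F(\hat\theta_{t-1},V_{t-1})-\langle g_t,h_t\rangle .$$
Sum over $\mathcal T'$. By (2), (5), Lemma 4(3)–(4) and (A2), the terms involving $F$ total at most
$$\|Z(\hat\theta_{t_1},V_{t_1})\|+C_0\|\hat\theta_{t_1}-\hat\theta_{t_0}\|+\sum_{t\in\mathcal T'}\|Z(\hat\theta_t,V_t)-Z(\hat\theta_t,V_{t-1})\|\lesssim\sqrt\mu .$$

For the remaining terms, (1) gives
$$\langle g_t,h_t\rangle=\langle g_t,W_tX_t\rangle\big(\varepsilon_t+\langle X_t,\theta_\star-\hat\theta_{t-1}\rangle\big).$$
Within the phase, $|\langle g_t,W_tX_t\rangle|\lesssim\sqrt{\mu q_t}$ holds surely. By (A2) and (A3), the noise terms sum to $\lesssim\sqrt\mu$ in absolute value, with high probability. On $\mathcal E$, the other terms contribute $\lesssim\sqrt\mu\sum_tq_t\lesssim\sqrt\mu$. Hence
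$$\sum_{t\in\mathcal T'}D_t\lesssim\sqrt\mu. \tag{6}$$

**The lower bound.** Note that $\mu/\rho\le1$. By Lemma 5 and (4), each $t\in\mathcal T'$ for which $\mathcal A_t$ holds and $q_t\le c_0\mu w/\rho$ has $D_t\gtrsim w\mu^2/\rho^2$. By (6), the number of such rounds is
$$\lesssim\frac{\rho^2\sqrt\mu}{w\mu^2}=\frac{\rho^2}{\tau\mu^2}.$$
By (A2), the number of rounds with $q_t>c_0\mu w/\rho$ is $\lesssim\rho/(\mu w)\le\rho^2/(\tau\mu^2)$. Finally, (A4) gives $|\mathcal T'|\lesssim1+\sum_{t\in\mathcal T'}\mathbf 1[\mathcal A_t]$ with high probability. This proves the claim. ∎

## 6 Proof of the exact exponents

We now prove Theorem 2. On the ball, $X_t=\theta_t/\|\theta_t\|$.

### 6.1 Upper bounds

For the randomised algorithm, apply Theorem 1 with $\tau=n^{-a}$ and $\delta=n^{-2}$, and use the Borel–Cantelli lemma.

For the optimistic algorithm, we use a comparison from Ben Yahmed et al. (2026). One of the two extreme perturbations along the top eigenvector of $W_{t-1}$ shows that
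$$\|\theta_t\|^2\ge\|\hat\theta_{t-1}\|^2+\tau_t^2\mu_{t-1}.$$
On the other hand, $\|\hat\theta_{t-1}\|^2\ge\|\theta_t\|^2-2\tau_t\|\theta_t\|_{W_{t-1}}$. Hence $\|\theta_t\|\sqrt{q_t}\ge\tau_t\mu_{t-1}/2$.

The bounds (2) and (3) hold for this algorithm too. By (A2), we obtain $|\mathcal T_\mu|\lesssim\rho^2/(\tau\mu)^2$, and so $R_n\lesssim\sqrt n/\tau$. The Borel–Cantelli lemma applies as before.

### 6.2 Limiting the growth of the design matrix

For the lower bounds, draw $\theta_\star\sim\mathcal N(0,\sigma^2I/\lambda)$. An almost-sure statement under this prior holds almost surely for Lebesgue-almost every $\theta_\star$. Gaussian conjugacy gives
$$\theta_\star\mid\mathcal F_t\sim\mathcal N(\hat\theta_t,\sigma^2W_t),\qquad\hat\varepsilon_t\mid\mathcal G_t\sim\mathcal N\big(0,\sigma^2(1+q_t)\big). \tag{7}$$
The limits $\hat\theta_\infty$ and $W_\infty$ exist, by martingale convergence and monotonicity. The first statement in (7) extends to $t=\infty$, by convergence of the conditional characteristic functions. In particular, $\hat\theta_t\to\theta_\star\neq0$ almost surely on $\{\mu_t\to0\}$.

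Define the growth exponent
$$B=\liminf_{t\to\infty}\frac{\log(1/\mu_t)}{\log t}.$$
We first show that $B\le1/2$ almost surely. By (A1) and Gaussian concentration,
$$\|X_t-x_\star\|^2\le4\|\theta_t-\theta_\star\|^2/\|\theta_\star\|^2=O(\mu_{t-1}\log^2t).$$
Testing $V_n$ against a unit vector orthogonal to $x_\star$ gives $1/\mu_n=O(\log^2n\sum_{t\le n}\mu_{t-1})$. This is incompatible with $B>1/2$.

The main step is that any growth rate above $(1-a')/2$ improves itself.

**Proposition 6 (Self-improvement).** *Fix $b\in[0,1/2]$ with $b>(1-a')/2$, and let*
$$\Delta=\min\{1/4,\ a,\ a'+2b-1\}.$$
*Let $E_b$ be the event that $\mu_t\to0$ and $\mu_{t-1}\le t^{-b}$ for all large $t$. Then $B\ge b+\Delta/3$ almost surely on $E_b$.*

The proof is in Appendix D. Apply the proposition to all admissible rational $b$. If $B>\max\{0,(1-a')/2\}$, then a rational $b$ just below $B$ gives a contradiction. Thus, almost surely,
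$$B\le\max\{0,(1-a')/2\}<1/2. \tag{8}$$
If $a'>1$, then $b=0$ is admissible, so $\mu_t\to0$ would imply $B>0$. By (8), $W_\infty\ne0$ almost surely in that case.

### 6.3 From slow growth to regret

On the ball, $R_n=\frac12\|\theta_\star\|\sum_{t\le n}\|X_t-x_\star\|^2$. For every unit vector $v$, the triangle inequality in $\mathbb R^n$ therefore gives
$$\sqrt{2R_n/\|\theta_\star\|}\ge\sqrt n\,|\langle x_\star,v\rangle|-\|v\|_{V_n}. \tag{9}$$

Let $n=2^j$, and let $v_n$ be an $\mathcal F_n$-measurable top unit eigenvector of $W_n$. Then $\|v_n\|_{V_n}=\mu_n^{-1/2}$. By (7) and the Borel–Cantelli lemma, $|\langle\theta_\star,v_n\rangle|\ge\sqrt{\mu_n}/j^2$ for all large $j$.

Since $\mu_t$ is monotone, $\mu_n=n^{-B+o(1)}$ along some subsequence of the powers of two. As $B<1/2$, (9) gives $R_n\ge n^{1-B-o(1)}$ along that subsequence. Together with (8), this is the required lower bound on the exponent.

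Finally, let $a'>1$, and let $v$ be an $\mathcal F_\infty$-measurable top unit eigenvector of $W_\infty\ne0$. By (7), $\langle\theta_\star,v\rangle\ne0$ almost surely. The unit vectors $W_nv/\|W_nv\|$ converge to $v$, and their squared $V_n$-norms converge to $1/\|W_\infty\|$. Substituting them in (9) gives $\liminf_nR_n/n>0$. ∎

## 7 Conclusion

On curved action sets, the cost of reducing random perturbations is the square root of what their variance suggests. On the ball, the critical schedule is $1/t$ for Thompson sampling and $1/\sqrt t$ for LinUCB.

Three questions remain open: whether Thompson sampling has sublinear regret at $\tau_t=1/t$ exactly; what the best joint dependence on $d$ and $\tau$ is; and whether Theorem 1 holds when $J^2$ is only smooth and strongly convex, with no further derivatives.

## Appendix A. Some standard results

**(A1) Confidence ellipsoids** (Abbasi-Yadkori et al., 2011, Theorem 2). With probability at least $1-\delta$, for all $t\ge0$,
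$$\|\hat\theta_t-\theta_\star\|_{V_t}\le R\sqrt\lambda+S\sqrt{2\log(1/\delta)+d\log(1+t)}.$$

**(A2) Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). For any sequence of actions, $\sum_{t\le n}q_t\le2d\log(1+n)$.

**(A3) Subgaussian sums.** Suppose that $c_t$ is $\mathcal G_t$-measurable and that $\sum_{t\le n}c_t^2\le v$ for a constant $v$. By the Chernoff bound, $|\sum_{t\le n}c_t\varepsilon_t|\le S\sqrt{2v\log(2/\delta)}$ with probability at least $1-\delta$.

**(A4) Nonnegative sums** (Abeille et al., 2025, Appendix A). If $\alpha_t\in[0,1]$ is $\mathcal F_t$-measurable, then with probability at least $1-\delta$,
$$\sum_{t\le n}\alpha_t\ge(1-1/e)\sum_{t\le n}\mathbb E[\alpha_t\mid\mathcal F_{t-1}]-\log(1/\delta).$$

## Appendix B. Proof of the filter lemma (Lemma 4)

Write $Q=(H+\nu V)^{-1}$, so that $P=HQ$. We have $Q\preceq\kappa I$ and $Q\preceq W/\nu$. Both $H^{1/2}QH^{1/2}$ and $Q^{1/2}HQ^{1/2}$ lie between $0$ and $I$. Hence, for all $j\ge0$ and all $y$,
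$$\|P^j\|\le\kappa,\qquad\|P^jy\|_Q\le\|y\|_Q\le\nu^{-1/2}\|y\|_W,\qquad\|QP^jy\|\lesssim\mu^{-1/2}\|y\|_W. \tag{10}$$

**Part 1.** The directional derivatives in $\theta$ are
$$\partial_hQ=-Q(\partial_hH)Q,\qquad\partial_hP=(I-P)(\partial_hH)Q.$$
By (10) and the product rule, $Z(\cdot,V)$ and its first two derivatives are $\lesssim1$ on $\{1/2\le\|\theta\|\le1\}$, uniformly in $V$.

Euler's identity gives $\Gamma u=Z(u,V)$. So, for any unit vector $u'$,
$$\|Z(u',V)-\Gamma u'\|\lesssim\|u'-u\|^2=2(1-\langle u,u'\rangle).$$
For $\|u'-u\|\le1$ this is Taylor's theorem, and otherwise it follows from boundedness. Homogeneity extends the bound to all $\theta$.

**Part 2.** With all matrices evaluated at $u$,
$$\Gamma h-P^kHh=\sum_{j=0}^{k-1}P^{k-1-j}(I-P)(\partial_hH)\,QP^j\nabla\Psi(u).$$
Apply (10) to each term.

**Part 3.** Write $Z(\theta,V)=HQP^{k-1}\nabla\Psi(\theta)$ and apply (10).

**Part 4.** Let $P'$ and $Q'$ correspond to $V+xx^\top$, and let $y=\nabla\Psi(\theta)$. Since $Q'-Q=-\nu Q'xx^\top Q$,
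$$(P'^k-P^k)y=-\nu\sum_{j=0}^{k-1}P'^{\,k-1-j}HQ'x\;\big(x^\top QP^jy\big).$$
Here $\|Q'x\|\le\sqrt{\kappa/\nu}\,\|x\|_W$, and (10) gives $|x^\top QP^jy|\le\nu^{-1}\|x\|_W\|y\|_W$. The bound follows. ∎

## Appendix C. Proof of the volatility lemma (Lemma 5)

Write $V=V_{t-1}$, $W=W_{t-1}$, $H=H(u_t)$ and $P=P(u_t,V)$. Put
$$A=HW,\qquad y=\nabla\Psi(\hat\theta_{t-1}),\qquad y'=\nabla\Psi(\theta_t)=J(\theta_t)X_t .$$
Then $P=A(A+\nu I)^{-1}$ and $z_t=P^ky$. The matrix $A$ is self-adjoint and positive for the inner product defined by $H^{-1}$. Its largest eigenvalue $\alpha$ satisfies $\alpha\ge\mu/(2\kappa)=k\nu$.

Choose an $\mathcal F_{t-1}$-measurable unit vector $\ell$ with $A^\top\ell=\alpha\ell$. Then $V\ell=H\ell/\alpha$, so $\|\ell\|_V\lesssim\mu^{-1/2}$.

**The event $\mathcal A_t$.** Condition on $\mathcal F_{t-1}$ and decompose $\eta_t$ along $V^{1/2}\ell$. This gives
$$\xi_t=N\tau_t\ell/\|\ell\|_V+\xi^\perp,$$
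where $N$ is standard normal and independent of $\xi^\perp$. By strong monotonicity, $\langle\ell,y'\rangle$ increases in $N$ at rate at least
$$s=\frac{\tau_t}{\kappa\|\ell\|_V}\gtrsim\tau_t\sqrt\mu .$$
So $|\langle\ell,y'\rangle|<s/2$ confines $N$ to an interval of length at most one, which has probability below $1/2$.

Given $\mathcal G_t$, we have $\hat\varepsilon_t=m+\varepsilon_t$ for a constant $m$. Its second moment is at least $m^2+\sigma^2$, and its fourth moment is at most $8(m^4+16S^4)$. By the Paley–Zygmund inequality, $|\hat\varepsilon_t|\ge\sigma/\sqrt2$ with conditional probability at least $\sigma^4/(512S^4)$.

We may therefore take
$$\mathcal A_t=\{|\langle\ell,y'\rangle|\ge s/2\}\cap\{|\hat\varepsilon_t|\ge\sigma/\sqrt2\}.$$
From now on, we work on $\mathcal A_t\cap\mathcal E$.

**The additive part.** We have $\ell^\top P^kA=\alpha(1+\nu/\alpha)^{-k}\ell^\top$, and $(1+\nu/\alpha)^{-k}\ge1/e$. Also, $|\langle\ell,y'\rangle|\le\|\ell\|_V\|y'\|_W$. Therefore
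$$\|P^kAy'\|\gtrsim\tau_t\mu^{3/2}\ge\mu w,\qquad\|y'\|_W\gtrsim\tau_t\mu. \tag{11}$$
Since $\|y-y'\|\lesssim\tau_t\sqrt\mu$ and $\|P^kA\|\lesssim\mu$, it follows from (11) that
$$\|P^kAy\|\lesssim\|P^kAy'\|,\qquad\|y\|_W\lesssim\|y'\|_W. \tag{12}$$

**The multiplicative part.** For $x>0$, considering the cases $x\ge\nu$ and $x<\nu$ shows that
$$\Big(\frac x{x+\nu}\Big)^k\le\frac x\nu\Big(\frac x{x+\nu}\Big)^k+2^{-k}.$$
Applying this in an $H^{-1}$-orthonormal eigenbasis of $A$ gives
$$\|z_t\|\le\kappa\big(\nu^{-1}\|P^kAy\|+2^{-k}\|y\|\big).$$
Now $2^{-k}\le w$, $\|y\|\lesssim1$ and $J(\theta_t)\lesssim\rho$. With (11) and (12), we obtain
$$\|P^kHWX_t\|=\frac{\|P^kAy'\|}{J(\theta_t)}\gtrsim\frac\mu\rho(w+\|z_t\|). \tag{13}$$

**The variation of the Hessian.** Since $J(\theta_t)\le\|\hat\theta_{t-1}\|+\|\xi_t\|$, the bounds (11) and (12) give
$$J(\theta_t)\|\nabla\Psi(u_t)\|_W\lesssim\|y\|_W+\tau_t\mu\lesssim\|y'\|_W=J(\theta_t)\sqrt{q_t}.$$
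Also, $\|WX_t\|\le\sqrt{\mu q_t}$. So Lemma 4(2) yields
$$\|\Gamma_tWX_t-P^kHWX_t\|\lesssim q_t .$$
For a suitable $c_0\gtrsim1$, the condition $q_t\le c_0\mu w/\rho$ makes this error at most half of the lower bound in (13). Finally, (1) gives $\|\Gamma_th_t\|\ge\frac{\sigma}{2\sqrt2}\|\Gamma_tWX_t\|$. ∎

## Appendix D. Proof of self-improvement (Proposition 6)

### D.1 Two lemmas

For an integer $k\ge1$ and $W\succ0$, define
$$M(W)=\big(\operatorname{tr}W^{2k+1}\big)^{1/(2k+1)},\qquad U(W)=\big(W/M(W)\big)^k,\qquad G(W)=U(W)W .$$
The Schatten norm $M$ is convex, has gradient $U^2$, and satisfies $\|W\|\le M(W)\le d^{1/(2k)}\|W\|$.

**Lemma 7.** *If $W'=(W^{-1}+xx^\top)^{-1}$, then*
$$0\le M(W)-M(W')\le\|G(W)x\|^2,\qquad\|G(W')x\|\le\frac{\|G(W)x\|}{1+\|x\|_W^2}.$$
*Moreover, for any $W',W''\succ0$,*
$$\|U(W')-U(W'')\|\le(d+1)k\,\|W'-W''\|/\|W'\|.$$

*Proof.* Let $g=Wx$ and $q=\|x\|_W^2$. Then $W-W'=gg^\top/(1+q)$ and $W'x=g/(1+q)$. By convexity,
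$$\|U(W')g\|^2\le(1+q)\big(M(W)-M(W')\big)\le\|U(W)g\|^2,$$
which gives the first two assertions.

For the last, $|M(W')-M(W'')|\le d\|W'-W''\|$. So the contractions $W'/M(W')$ and $W''/M(W'')$ differ in norm by at most $(d+1)\|W'-W''\|/\|W'\|$. Their $k$th powers differ by at most $k$ times as much. ∎

**Lemma 8.** *For each $p\in(0,1)$ there is $\omega\in(0,1/2)$ with the following property. Let $w>0$ and $\phi_w(z)=(w^2+\|z\|^2)^{p/2}$. If $\|\zeta\|\le\omega(w+\|z\|)$ and $h\sim\mathcal N(0,s^2)$ with $s\le\omega$, then*
$$\mathbb E\,\phi_w\big(z+h(z+\zeta)\big)\le\Big(1-\frac{p(1-p)}4s^2\Big)\phi_w(z)+2s^2w^p .$$

*Proof.* By homogeneity, assume that $w^2+\|z\|^2=1$. Put $v=z+\zeta$, so that $\|\zeta\|\le2\omega$ and $\|v\|\le2$. Let
$$\psi(x)=\phi_w(z+xv)=\big(1+2x\langle z,v\rangle+x^2\|v\|^2\big)^{p/2}.$$
For a universal constant $C$ and all real $x$,
$$\psi(x)\le1+\psi'(0)x+\tfrac12\psi''(0)x^2+C|x|^3.$$
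This follows from Taylor's theorem when $|x|\le1/8$, and from $\psi(x)\le1+2|x|$ otherwise. Using $\|z\|^4\ge1-2w^2$,
$$\psi''(0)=p\big(\|v\|^2-(2-p)\langle z,v\rangle^2\big)\le-p(1-p)+4w^2+C\omega .$$
Take expectations, use $w^2\le w^p$, and choose $\omega$ small enough. ∎

### D.2 Parameters and localisation

Let $\gamma=(3b+\Delta)/2\in(0,7/8]$. Both $1-2b$ and $a'-a$ are at most $a'-\Delta$. We can therefore fix $p\in(0,1)$ with
$$p(a'-\Delta/2)\ge\max\{1-2b,\ a'-a\}. \tag{14}$$
Let $\omega$ be given by Lemma 8.

For an integer $K\ge1$, call round $t$ *regular* if
$$\frac1K\le\|\hat\theta_{t-1}\|\le K,\qquad\mu_{t-1}\le\min\Big\{t^{-b},\frac{\omega}{4\sigma Kd}\Big\},\qquad\|\xi_t\|_{V_{t-1}}\le t^{-a}\log t .$$
This event belongs to $\mathcal G_t$. Almost surely on $E_b$, there is a $K$ for which all late rounds are regular. It thus suffices to fix $K$ and a large deterministic $t_0$, and to prove the conclusion on the event that all rounds after $t_0$ are regular.

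Let $n$ be a power of two that is sufficiently large given $t_0$. For $t_0\le t\le2n$, define
$$k=\lceil\log^2n\rceil,\qquad w_t=t^{-a'-3b/2}\log^3n,\qquad z_t=G(W_t)\hat\theta_t,\qquad\Phi_t=t^{p\gamma}\phi_{w_t}(z_t).$$
Below, the positive constants $c$ and $C$ do not depend on $t$ or $n$. Terms $o(1)$ tend to zero as $t\to\infty$, uniformly in $n$ and over regular rounds.

### D.3 The one-step inequality

We show that, in a regular round $t\in(t_0,2n]$,
$$\mathbb E[\Phi_t\mid\mathcal G_t]\le(1-c\mu_{t-1}^2)\Phi_{t-1}+C(q_t+1/t)\log^3n. \tag{15}$$
Write $W=W_{t-1}$, $W'=W_t$, $\mu=\mu_{t-1}$, $\hat\theta=\hat\theta_{t-1}$, $\xi=\xi_t$ and $q=q_t$.

**Preliminary estimates.** We have $\|\theta_t\|/\|\hat\theta\|=1+o(1)$, $q\ge1/(\lambda+t)$ and $\|W'\|\ge\mu/2$. Since $b>(1-a')/2\ge1/2-a$,
$$\|\xi\|_W\le\mu t^{-a}\log t=o(1)\sqrt q,\qquad\text{and hence}\qquad\|\hat\theta\|_W\le C\sqrt q. \tag{16}$$

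We also have
$$\|G\xi\|\le\frac\omega2\big(w_t+\|G\hat\theta\|\big)\qquad\text{for }G\in\{G(W),G(W')\}. \tag{17}$$
The proof of (17) is the only step that treats the two algorithms differently.

For the randomised algorithm, $a'=a$, and
$$\|G\xi\|\le\mu^{3/2}t^{-a}\log t\le\omega w_t/2 .$$

For the optimistic algorithm, $\xi$ maximises $\langle X_t,\cdot\rangle$ over its ellipsoid, so $\xi=t^{-a}WX_t/\sqrt q$. Thus $\xi$ is a multiple both of $W\theta_t$ and of $W'\theta_t$, with coefficient at most $Ct^{-a}/\sqrt q$. Since $G(W)$ commutes with $W$, and $G(W')$ with $W'$,
$$\|G\xi\|\le Ct^{-a}\mu q^{-1/2}\|G\theta_t\|\le o(1)\big(\|G\hat\theta\|+\|G\xi\|\big).$$
This gives (17) when $t_0$ is large.

**Updating the design matrix.** Put $z=G(W')\hat\theta$. We compare the actual update with the update along $x=\hat\theta/\|\theta_t\|$. Let $W''=(V_{t-1}+xx^\top)^{-1}$. Since $\|x\|_W^2\ge(1-o(1))/t$ and $\gamma<1$, Lemma 7 gives
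$$\|G(W'')\hat\theta\|\le(1-1/t)^\gamma\|z_{t-1}\|. \tag{18}$$

Next, $W'-W''=W'(xx^\top-X_tX_t^\top)W''$. By (16),
$$\|W^{1/2}(xx^\top-X_tX_t^\top)W^{1/2}\|\le C\|\xi\|_W\sqrt q .$$
As $W',W''\preceq W$, it follows that
$$\|W'-W''\|\le C\mu\|\xi\|_W\sqrt q,\qquad\|(W'-W'')\hat\theta\|\le C\sqrt\mu\,\|\xi\|_Wq,\qquad\|W''\hat\theta\|\le C\sqrt{\mu q}.$$
By the last assertion of Lemma 7,
$$\begin{aligned}\|z-G(W'')\hat\theta\|&\le\|(W'-W'')\hat\theta\|+\|U(W')-U(W'')\|\,\|W''\hat\theta\|\\&\le Ck\sqrt\mu\,\|\xi\|_Wq\le Ct^{a'-a}w_tq .\end{aligned}$$
The function $\phi_w$ is $w^{p-1}$-Lipschitz, and $w_t\le(1-1/t)^\gamma w_{t-1}$. Combining these facts with (18) gives
$$\phi_{w_t}(z)\le(1-1/t)^{p\gamma}\phi_{w_{t-1}}(z_{t-1})+Ct^{a'-a}w_t^pq. \tag{19}$$

**Updating the estimate.** Let $T=W'/M(W')$, so that $0\preceq T\preceq I$ and $z=T^kW'\hat\theta$. By (1), $z_t=z+h(z+\zeta)$, where
$$h=\frac{M(W')\,\hat\varepsilon_t}{\|\theta_t\|},\qquad\zeta=(T-I)z+TG(W')\xi .$$
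Both $z$ and $\zeta$ are $\mathcal G_t$-measurable. By (7), $h$ is conditionally centred Gaussian, with standard deviation between $c\mu$ and $4\sigma Kd\mu\le\omega$.

For $y\in[0,1]$, we have $(1-y)y^k\le\frac\omega2y^k+(1-\frac\omega2)^k$. Hence
$$\|(T-I)z\|\le\frac\omega2\|z\|+K\Big(1-\frac\omega2\Big)^k\le\frac\omega2(\|z\|+w_t).$$
The last step holds because $(1-\omega/2)^k$ decays faster than every power of $n$. Together with (17), this gives $\|\zeta\|\le\omega(w_t+\|z\|)$. By Lemma 8,
$$\mathbb E[\phi_{w_t}(z_t)\mid\mathcal G_t]\le(1-c\mu^2)\phi_{w_t}(z)+Ct^{-2b}w_t^p .$$

Substitute (19) and multiply by $t^{p\gamma}$. Since $t^{p\gamma}w_t^p\le t^{-p(a'-\Delta/2)}\log^3n$, condition (14) yields (15).

### D.4 Summing over rounds

Let $I_t$ indicate that all rounds in $(t_0,t]$ are regular. It is $\mathcal G_t$-measurable and nonincreasing in $t$. With $c$ and $C$ as in (15), consider, for $t_0\le t\le2n$, the process
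$$C_1\log^4n+\Phi_{t_0}+\sum_{i=t_0+1}^tI_i\Big(\Phi_i-\Phi_{i-1}+c\mu_{i-1}^2\Phi_{i-1}-C(q_i+1/i)\log^3n\Big).$$
By (15), it is a supermartingale. By (A2), it is nonnegative when the constant $C_1$ is large enough. Its initial expectation is $O(\log^4n)$, because $\|z_{t_0}\|\le\|\hat\theta_{t_0}\|$.

By Ville's inequality, the process exceeds $\log^6n$ with probability $O(\log^{-2}n)$. These probabilities are summable over the powers of two. So, almost surely on the event that all rounds after $t_0$ are regular, every large power of two $n$ satisfies
$$\max_{t_0\le t\le2n}\Phi_t+\sum_{t=t_0+1}^{2n}\mu_{t-1}^2\Phi_{t-1}\le C\log^6n. \tag{20}$$

For $n<t\le2n$, Lemma 7 and (17) give
$$\begin{aligned}M(W_{t-1})^3-M(W_t)^3&\le C\mu_{t-1}^2\|G(W_{t-1})X_t\|^2\\&\le C\mu_{t-1}^2\big(w_{t-1}^2+\|z_{t-1}\|^2\big)\le Cn^{-2\gamma}\mu_{t-1}^2\Phi_{t-1}^{2/p}.\end{aligned}$$
Summing over these rounds and using (20), we obtain
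$$\mu_n^3\le d^{3/(2\log^2n)}\mu_{2n}^3+Cn^{-2\gamma}(\log n)^{12/p}.$$

Iterate this inequality over $n,2n,4n,\dots$. The product of the factors $d^{3/(2\log^2n)}$ converges, and $\mu_t\to0$ on $E_b$. Hence $\mu_n^3\le Cn^{-2\gamma}(\log n)^{12/p}$ for all large powers of two. Since $\mu_t$ is monotone, $B\ge2\gamma/3=b+\Delta/3$. ∎
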